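\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\be}{\mathbf e}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\sH}{\mathsf H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

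\begin{document}

\title{The hyperedge size needed for a tight Kesten--Stigum bound\\ in the non-uniform hypergraph stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weak recovery in the non-uniform hypergraph stochastic block model (HSBM) with $r$ symmetric communities. A weighted non-backtracking method succeeds when the signal-to-noise ratios of the layers add up to more than one. This Kesten--Stigum (KS) bound depends only on the pairwise marginals of the probability tensors, and for graphs it stops being the information-theoretic threshold at five communities. We ask whether the rest of the tensors can make it the threshold for larger $r$, and how large the hyperedges must then be.

The answer is yes, and the critical size is $(1/3+o(1))r^2$. If the mean hyperedge size, weighted by signal-to-noise ratio, is below $2+(r-1)(r-8)/3$, then weak recovery is possible strictly below the KS bound. This holds for any number of layers and all tensors, provided no layer is purely monochromatic. Conversely, for large $r$ and sizes just above $r^2/3$, the KS bound is tight for layers in which each hyperedge draws its vertices from a hidden random third of the communities.

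The first result comes from an explicit criterion, valid at all degrees, which we prove by an interpolation that needs no convexity of the tensors. The second comes from an analysis of belief propagation that is accurate to second order, uniformly in $r$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the sparse stochastic block model (SBM), the Kesten--Stigum (KS) bound marks the point where the known efficient algorithms begin to find communities. Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that the number $r$ of communities decides whether it is also the information-theoretic threshold. For symmetric communities it is the threshold when $r=2$ \cite{MNS15,Mas,MNS18}, when $r=3$ \cite{MSS23,OAI}, and when $r=4$ and the degree is large \cite{MSS23}. From five communities on, exhaustive search can do better \cite{AS,BMNN,MSS23}.

The hypergraph stochastic block model (HSBM) replaces the matrix of connection probabilities by a tensor. Its KS bound was predicted in \cite{ACKZ} and attained in \cite{PZ,SZ}. The non-uniform HSBM is a union of layers $G^{(1)},\dots,G^{(K)}$, each with its own hyperedge size. For this model, Fernandez, Stephan and Zhu \cite{FSZ} showed that a weighted non-backtracking operator achieves weak recovery once the signal-to-noise ratios of the layers sum to more than one. For two communities this had been conjectured in \cite{CEH}.

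The guarantee of \cite{FSZ} allows general tensors, but it sees each tensor only through an $r\times r$ signal matrix. A graph layer is determined by that matrix. A layer of large hyperedges is not, and this leaves room for models in which nothing can be gained beyond the spectral method. We therefore ask:

\begin{center}
\textit{With $r$ symmetric communities, can the KS bound be the information-theoretic threshold,\\ and how large must the hyperedges be for this to happen?}
\end{center}

Earlier results suggest that large hyperedges work against tightness. For two communities, the usual tensor and large degree, the KS bound is tight up to size six and fails from size seven on \cite{GP24}. We show that large hyperedges can also restore tightness, and that with many communities they are necessary for it. The change occurs at size $r^2/3$. Equivalently, the limit of four communities for graphs becomes $(1+o(1))\sqrt{3q}$ for hyperedges of size at most $q$.

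\subsection{Our contribution}
\begin{enumerate}
\item We give an explicit coefficient $\Gamma$, built from the two- and three-point marginals of the layers, such that $\Gamma>0$ implies weak recovery strictly below the KS bound (Theorem~\ref{thm:gap}). The degrees are arbitrary, and the layers may be assortative, disassortative or a mixture of both.
\item For all large $r$, we construct layers whose unions admit no weak recovery at or below the KS bound (Theorem~\ref{thm:tight}). Apart from purely monochromatic layers, we know of no earlier symmetric model with five or more communities for which this had been shown.
\item We optimize $\Gamma$ over all symmetric tensors and find that the two results meet. The smallest hyperedge size compatible with a tight KS bound is $(1/3+o(1))r^2$ (Theorem~\ref{thm:size}).
\end{enumerate}

\subsection{Related work}

\paragraph{Tightness in hypergraph models}
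Gu and Polyanskiy \cite{GP23}, Gu and Pandey \cite{GP24}, and Gu \cite{Gu26} study two communities and the tensor that depends only on whether all labels agree. The extension of their results to binary non-uniform models is proposed in \cite{FSZ}. These works fix the tensor, whereas we optimize over it.

\paragraph{Expansions at the KS bound}
The method of expanding belief propagation at its trivial fixed point is due to Sly \cite{Sly}, who found the coefficient $r-4$ for the Potts model on trees. It was developed further in \cite{RSZ,MSS23}, and \cite{GP24} contains the binary hypergraph case of our expansion. The closest precedent for our mechanism is the prediction of Lesieur et al.\ \cite{LDB} for Gaussian mixtures with aspect ratio $\alpha$, where the transition becomes discontinuous at $r=4+2\sqrt\alpha$. In a hypergraph, nonnegativity of the tensor limits the analogous shift, and this limit produces the constant $1/3$.

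\paragraph{Mutual information and interpolation}
Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} express the mutual information through a Bethe functional. They need a convexity condition that assortative models violate; see \cite{DM} for a discussion. We use their functional and the same kind of interpolation, but need convexity only along the degradation order. That order plays a related role in coding theory \cite{KYMP}. General relations between mutual information and weak recovery are proved in \cite{MSS24}.

\paragraph*{Organization of the paper}
Section~\ref{sec:model} defines the model and belief propagation, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} reduces them to four propositions. These are proved in Sections~\ref{sec:interp}, \ref{sec:expand} and~\ref{sec:third}. Appendix~\ref{app} contains the proofs of three lemmas.

\section{Preliminaries}\label{sec:model}

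For $f\in\R^r$ we write $\av f=\frac1r\sum_if_i$ and $|f|^2=\av{f^2}$. Products of vectors are entrywise, and $f$ is \emph{centered} if $\av f=0$. We set $\varphi(t)=t\log t$.

\subsection{Model parameters and assumptions}

\begin{definition}[Symmetric non-uniform HSBM]
Let $r\ge3$. Layer $k\in[K]$ has a size $q_k\ge2$, a degree $d_k>0$, and a tensor $\psi_k:[r]^{q_k}\to[0,\infty)$ with average $1$. The tensor is invariant under permutations of its arguments and under permutations of $[r]$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[r]$. Given the labels, each $q_k$-set $e$ belongs to $G^{(k)}$ independently with probability
\[
d_k\psi_k(\sigma_e)\Big/\binom n{q_k-1}.
\]
We observe $G=(G^{(1)},\dots,G^{(K)})$. All parameters are fixed as $n\to\infty$.
\end{definition}

In the notation of \cite{FSZ}, $\mathbf P^{(k)}=d_k\psi_k$. Let $\E_\psi$ denote expectation over labels $(\tau_1,\dots,\tau_q)$ with density $\psi$ relative to the uniform law. By symmetry, there are numbers $\theta_k,\kappa_k$ such that for all centered $f,g,h$,
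\begin{equation}\label{eq:marg}
\E_{\psi_k}[f_{\tau_1}g_{\tau_2}]=\theta_k\av{fg},\qquad
\E_{\psi_k}[f_{\tau_1}g_{\tau_2}h_{\tau_3}]=\kappa_k\av{fgh}.
\end{equation}
We put $\kappa_k=0$ if $q_k=2$. The signal matrix $\mathbf Q^{(k)}$ of \cite{FSZ} acts on centered vectors as the scalar $d_k\theta_k$. The signal-to-noise ratios are
\[
\lambda_k=(q_k-1)d_k\theta_k^2,\qquad \lambda=\sum_{k=1}^K\lambda_k,
\]
and the KS bound is $\lambda=1$.

\begin{assumption}[No monochromatic layer]\label{ass}
For every $k$, $\theta_k<1$.
\end{assumption}

This assumption is in force throughout. It excludes layers whose hyperedges all lie inside communities, for which the KS bound is just the percolation threshold. Since $\theta_k\ge-1/(r-1)$, it gives $|\theta_k|<1$.

Nonnegativity of the tensor constrains the pair $(\theta_k,\kappa_k)$.

\begin{lemma}\label{lem:tensor}
Every symmetric tensor of order $q$ with $\theta\ne0$ satisfies
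\[
(q-2)\Big(2\theta-(r-2)\frac{\kappa^2}{\theta^2}\Big)\le\frac{3(q-2)}{r-1}+4.
\]
\end{lemma}

The overlap of an estimator $\hat\sigma$ is $\ov(\sigma,\hat\sigma)=\max_{\mathfrak p\in\mathfrak S_r}\frac1n\#\{v:\hat\sigma_v=\mathfrak p(\sigma_v)\}$. Weak recovery is \emph{possible} if $\liminf\E\ov>1/r$ for some estimator. It is \emph{impossible} if $\E\ov\to1/r$ for every estimator.

\begin{definition}[Tightness]
A model is \emph{critical} if $\lambda=1$. The KS bound is \emph{tight} for a critical model if weak recovery is impossible whenever all degrees are multiplied by a common factor $c<1$.
\end{definition}

\subsection{Channels and belief propagation}

A \emph{channel} is the law $\nu$ of a random centered vector $\eta\ge-1$ with mean zero. On input $i$ it outputs $\eta$ with law $(1+\eta_i)\nu(d\eta)$, so the posterior of a uniform input is $(1+\eta)/r$. The trivial channel is $\delta_0$. The perfect channel $\id$ is uniform on the vectors $\be^i=r\1_{\{i\}}-1$.

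A channel is \emph{symmetric} if $\eta$ is exchangeable. We write $\nu'\preceq\nu$ if $\nu'$ can be simulated from the output of $\nu$. The symbol $\bE$ denotes expectation over independent vectors drawn from the channel laws, with no conditioning on inputs. Put
\[
\psi[\eta^1,\dots,\eta^q]=\E_\psi\prod_{u=1}^q(1+\eta^u_{\tau_u}).
\]

A \emph{node} turns independent inputs into a vector $N\ge0$ with $\bE N_i=1$. Set $Z=\av N$. The output channel is the law of $N/Z-1$ under the measure with density $Z$. We use two kinds of nodes.
\begin{itemize}
\item A \emph{hyperedge node} has $q_k-1$ inputs with law $\nu$, and $N_i=\psi_k[\be^i,\eta^2,\dots,\eta^{q_k}]$. Its output is $\sH_k\nu$.
\item A \emph{vertex node} has $N=\prod(1+\xi)$, the product being over its inputs $\xi$. With a Poisson$(d_k)$ number of inputs of law $\sH_k\nu$ for each $k$, its output is $\BP\nu$.
\end{itemize}
The map $\BP$ is weakly continuous, monotone for $\preceq$, and preserves symmetry. The channel $\BP^j\id$ describes the root of the non-uniform Galton--Watson hypertree given the labels at depth $j$.

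For $0<\eps\le r^{-2}$, let $\omega_\eps$ be uniform on the vectors $\pm\sqrt\eps\,\be^i$. We define $\BP_\eps$ by giving the vertex node one more input, with law $\omega_\eps$.

\section{Main results}\label{sec:main}

\subsection{Weak recovery below the KS bound}

Define
\begin{equation}\label{eq:Gamma}
\gamma_k=(r-2)\kappa_k^2-2\theta_k^3,\qquad
\Gamma=r-4+\sum_{k=1}^Kd_k(q_k-1)(q_k-2)\gamma_k .
\end{equation}

\begin{theorem}[A criterion for non-tightness]\label{thm:gap}
Consider a critical model with $\Gamma>0$. There is $c<1$ such that weak recovery remains possible when all degrees are multiplied by $c$. The condition $\Gamma>0$ holds, whatever the tensors, if
\begin{equation}\label{eq:qbar}
\sum_{k=1}^K\lambda_kq_k<2+\frac{(r-1)(r-8)}3 .
\end{equation}
\end{theorem}

The left side of \eqref{eq:qbar} is an average of the hyperedge sizes, since the $\lambda_k$ sum to one.

\subsection{Layers for which the KS bound is tight}

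\begin{definition}[Random-third layer]\label{def:third}
Let $\ell=\lfloor r/3\rfloor$ and $p=\ell/r$, and let $S$ be a uniform $\ell$-subset of $[r]$. A \emph{random-third layer} of size $q$ has the tensor
\[
\psi(\tau_1,\dots,\tau_q)=p^{-q}\,\mathbb P(\tau_1,\dots,\tau_q\in S).
\]
\end{definition}

Thus each hyperedge has its own hidden set $S$ of communities, and its labels are independent and uniform on $S$.

\begin{theorem}[Tightness]\label{thm:tight}
For every $\alpha\in(0,1)$ there is $r_0$ such that the following holds for $r\ge r_0$. Consider any number of random-third layers with sizes
\[
(1/3+\alpha)r^2\le q_k\le r^2/\alpha .
\]
If $\lambda\le1$, then $\BP^j\id\to\delta_0$ and weak recovery is impossible.
\end{theorem}

\subsection{The critical hyperedge size}

Let $q^\star(r)$ be the least $q$ for which the KS bound is tight in some critical model with $r$ communities and all sizes at most $q$. Theorems~\ref{thm:gap} and~\ref{thm:tight} immediately give the following.

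\begin{theorem}[Critical size]\label{thm:size}
As $r\to\infty$, $q^\star(r)=(1/3+o(1))\,r^2$.
\end{theorem}

The criterion $\Gamma>0$ is also informative for small $r$.

\begin{example}[The planted partition tensor]
Let $\psi_k=1-\theta_k+\theta_kr^{q_k-1}\1\{\tau_1=\dots=\tau_{q_k}\}$. Then $\kappa_k=\theta_k$ for $q_k\ge3$, and
\[
\Gamma=r-4+\sum_k\lambda_k(q_k-2)(r-2-2\theta_k).
\]
For these tensors the KS bound is never tight when $r\ge5$. When $r=4$, it fails as soon as one layer of size at least three has $\theta_k\ne0$. When $r=3$, it fails for every uniform model with $q\ge3$ and $\theta<0$.
\end{example}

\begin{example}[The overlap of the spectral method]
Let $\Theta=\sum_k\lambda_k(q_k-2)\theta_k/\lambda$. With weights $\theta_k$, the squared eigenvector overlap in \cite[Theorem 2]{FSZ} is $(\lambda-1)/(\lambda+\Theta)$. At criticality $\Gamma\ge r-2-2(1+\Theta)$. So if this squared overlap leaves zero with slope greater than $2/(r-2)$ at $\lambda=1$, the KS bound is not tight.
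\end{example}

\subsection{Discussion}

\paragraph{Where the constant comes from}
Suppose that hyperedges use a random fraction $p$ of the communities. For large $r$ and $q$ of order $r^2$, formula \eqref{eq:Gamma} becomes
\[
\frac\Gamma r\approx1-\frac q{r^2}\big(2t-(t-1)^2\big),\qquad t=\frac1p-1.
\]
The term $2t$ reflects saturation, since all vertices of a hyperedge report on the same hidden set. The term $(t-1)^2$ comes from the skewness of the indicator of that set and acts in the opposite direction. Their difference is largest at $p=1/3$, where it equals $3$. Lemma~\ref{lem:tensor} shows that no other tensor does better.

\paragraph{Scope}
The estimator in Theorem~\ref{thm:gap} is a posterior sample, and we make no claim about its running time. The constant $r_0$ is not explicit, and we do not determine $q^\star(5)$. Our proofs do not use the results of \cite{FSZ}, which are stated for communities of prescribed sizes.

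\paragraph*{Notation}
The letters $C,c_1,c_2,\dots$ denote positive constants. In the proof of Theorem~\ref{thm:gap} they may depend on the model. In the proof of Theorem~\ref{thm:tight} they depend only on $\alpha$ and on the orders of the moments involved.

\section{Proof of Theorems~\ref{thm:gap} and~\ref{thm:tight}}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

For channels $\mu,\nu$, let $\eta^1\sim\mu$ and $\eta^2,\eta^3,\ldots\sim\nu$, and set
\[
\Xi_k(\mu,\nu)=\bE\varphi(\psi_k[\eta^1,\dots,\eta^{q_k}]),\qquad
J(\mu,\nu)=\bE\varphi(1+\av{\eta^1\eta^2}),\qquad
\iota=\sum_k\frac{d_k}{q_k}\Xi_k(\id,\id).
\]
Let $Z_\eps$ be the normalization at the vertex node of $\BP_\eps\nu$. The Bethe functional is
\begin{equation}\label{eq:Bethe}
\cB_\eps(\nu)=\bE\varphi(Z_\eps)+\sum_k\frac{d_k}{q_k}\Xi_k(\nu,\nu)-\sum_kd_kJ(\nu,\sH_k\nu).
\end{equation}
Put $\nu_j=\BP_\eps^j\delta_0$. By monotonicity, $\nu_0\preceq\nu_1\preceq\cdots$.

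\begin{proposition}\label{prop:interp}
For every $\eps$ and $j$, $\ \limsup_n\frac1nI(\sigma;G)\le\iota+(r-1)\eps-\cB_\eps(\nu_j)$.
\end{proposition}

\begin{proposition}\label{prop:escape}
If $\lambda=1$ and $\Gamma>0$, there is $c_0>0$ such that $\sup_j\cB_\eps(\nu_j)\ge c_0$ for all small $\eps$.
\end{proposition}

Letting $\eps\to0$, we get $I(\sigma;G)\le(\iota-c_0+o(1))n$. Choose $c<1$ with $(1-c)\iota\le c_0/2$, and let $G'$ keep each hyperedge of $G$ with probability $c$. The same bound holds for $I(\sigma;G')$.

Let $e$ be a potential hyperedge of layer $k$. Write $G'_e$ for its indicator, $G'_{-e}$ for all other indicators, $\psi_e=\psi_k(\sigma_e)$ and $p_e=cd_k/\binom n{q_k-1}$. The indicators are independent given $\sigma$. The chain rule and Jensen's inequality give
\[
I(\sigma;G')\ge\sum_eI(\sigma;G'_e\mid G'_{-e})
\ge\sum_ep_e\,\E\big[\varphi(\psi_e)-\varphi(\E[\psi_e\mid G'_{-e}])\big]
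\ge\sum_ep_e\,\E\big[\varphi(\psi_e)-\varphi(\E[\psi_e\mid G'])\big].
\]
Since $\sum_ep_e\E\varphi(\psi_e)=(c\iota+o(1))n$, some layer has $\E\varphi(\E[\psi_e\mid G'])\ge c_1$.

Let $\hat\sigma$ be a sample from the posterior given $G'$. From $\varphi(t)\le t-1+(t-1)^2$ we obtain
\[
\E\big[(\psi_k(\sigma_e)-1)(\psi_k(\hat\sigma_e)-1)\big]\ge c_1.
\]
Let $M$ be the $r\times r$ matrix of empirical frequencies of the pairs $(\sigma_v,\hat\sigma_v)$. Up to $o(1)$, the average over $e$ of the last product is a polynomial in $M$. This polynomial vanishes at the constant matrix $M_0=(r^{-2})$. Hence $\E\|M-M_0\|_F^2\ge c_2$.

With high probability, $rM$ is within $o(1)$ of a doubly stochastic matrix, and so of a convex combination of permutation matrices. Therefore
\[
\ov(\sigma,\hat\sigma)\ge r\|M\|_F^2-o(1)=\frac1r+r\|M-M_0\|_F^2-o(1),
\]
which proves weak recovery from $G'$.

Finally, layers with $\theta_k=0$ contribute nonnegative terms to $\Gamma$. Applying Lemma~\ref{lem:tensor} to the other layers gives
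\[
\Gamma\ge r-8-\frac3{r-1}\sum_k\lambda_k(q_k-2),
\]
which is positive under \eqref{eq:qbar}.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{sec:prooftight}

With $S$ as in Definition~\ref{def:third}, put $z=\1_S/p-1$ and $v=\av{z^2}=(1-p)/p$. Then $v\to2$ as $r\to\infty$. A random-third layer has $\psi(\tau)=\E_S\prod_u(1+z_{\tau_u})$, so $\theta_k=\theta:=v/(r-1)$. In particular $\sum_kd_k\le1$ for large $r$.

The channels $\BP^j\id$ decrease for $\preceq$, so they converge weakly to a symmetric fixed point $\nu$ of $\BP$. For $\eta\sim\nu$ and $\xi\sim\sH_k\nu$, define
\[
a=\bE\eta_1^2,\qquad b_k=\bE\xi_1^2,\qquad b=\sum_kd_kb_k,\qquad s_k=(q_k-1)\theta^2a/v .
\]

\begin{proposition}\label{prop:vertex}
For large $r$, we have $a\le e^b-1+Cb^2/r$ and $a\le C$.
\end{proposition}

\begin{proposition}\label{prop:edge}
As $r\to\infty$, uniformly over the models of Theorem~\ref{thm:tight} with $\lambda\le1$ and over their layers,
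\[
b_k\le\tfrac23v\log\big(1+\tfrac32s_k\big)+o(1)\,a^2 .
\]
\end{proposition}

Let $\beta_k=3(q_k-1)\theta^2/(2v)$. Since $\beta_k=(3+o(1))q_k/r^2$, we have $\beta_k\ge1+2\alpha$ for large $r$. Proposition~\ref{prop:edge}, together with $\lambda\le1$ and $a\le C$, gives
\[
b\le\sum_k\lambda_k\frac{\log(1+\beta_ka)}{\beta_k}+o(1)a^2\le\log(1+a)-c_1a^2 .
\]
Proposition~\ref{prop:vertex} now yields $a\le a-c_2a^2+Ca^2/r$. For large $r$ this forces $a=0$, that is, $\nu=\delta_0$.

The passage from the hypertree to $G$ is standard \cite{MNS15,GP23}, and we recall it. Fix $j$ and two vertices $u,u'$. The labeled ball of radius $j$ around $u$ converges to the Galton--Watson hypertree, and it misses $u'$ with high probability. Condition on $G$ and on all labels at distance at least $j$ from $u$.

The labels are asymptotically balanced, so each vertex has expected degree $d_k+o(1)$ in layer $k$, whatever the labels inside the ball. The absent hyperedges therefore change the posterior of those labels by a factor $1+o(1)$. Hence the posterior of $\sigma_u$ converges in law to the one described by $\BP^j\id$.

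Letting $j\to\infty$ shows that $\mathbb P(\sigma_u=i\mid G,\sigma_{u'})\to1/r$ in probability. For any estimator and any labels $i,i'$, the second moment of
\[
\frac1n\sum_u\1\{\hat\sigma_u=i'\}\big(\1\{\sigma_u=i\}-1/r\big)
\]
then tends to zero. Thus $\E\ov\to1/r$.\qed

\section{Interpolation along the degradation order}\label{sec:interp}

We prove Proposition~\ref{prop:interp}. Write $\nu=\nu_j$. For $t\in[0,1]$, let $\cO_t$ consist of the following observations, independent given $\sigma$:
\begin{itemize}
\item for each $k$ and each $q_k$-set $e$, a Poisson variable with mean $t\,d_k\psi_k(\sigma_e)/\binom n{q_k-1}$;
\item for each $k$ and each vertex $v$, a Poisson process of \emph{stars} $(\eta^2,\dots,\eta^{q_k})$, with intensity $(1-t)d_k\psi_k[\be^{\sigma_v},\eta^2,\dots,\eta^{q_k}]$ relative to $\nu^{\otimes(q_k-1)}$;
\item for each $v$, the output of $\omega_\eps$ on input $\sigma_v$.
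\end{itemize}
A star is a hyperedge whose other vertices are new and are observed through $\nu$.

Let $F(t)=\frac1nI(\sigma;\cO_t)$. The Poisson variables at $t=1$ can be coupled with $G$ so that they differ in $O(1)$ hyperedges on average. Hence $\frac1nI(\sigma;G)\le F(1)+o(1)$.

Write the posterior of $\sigma_v$ given $\cO_t$ as $(1+\bar\eta^v)/r$, and let $\mu_t$ be the law of $\bar\eta^v$. Let $Z_k=\E[\psi_k(\sigma_{v_1},\dots,\sigma_{v_{q_k}})\mid\cO_t]$, evaluated at independent uniform vertices $v_1,\dots,v_{q_k}$. A Poisson observation with mean $t\Lambda(\sigma)$ contributes $\E[\varphi(\Lambda)-\varphi(\E[\Lambda\mid\cO_t])]$ to the derivative of the mutual information \cite{GSV}. Therefore
\begin{equation}\label{eq:deriv}
F'(t)=\iota-\sum_k\frac{d_k}{q_k}\E\varphi(Z_k)-\sum_kd_k\big(\Xi_k(\id,\nu)-\Xi_k(\mu_t,\nu)\big)+o(1).
\end{equation}
The next lemma replaces the usual convexity assumption.

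\begin{lemma}\label{lem:convex}
For each $t$ and $k$, $\ \E\varphi(Z_k)\ge q_k\Xi_k(\mu_t,\nu)-(q_k-1)\Xi_k(\nu,\nu)-o(1)$.
\end{lemma}

\begin{proof}
We drop the index $k$ from $q,\psi,\Xi,Z$. The neighborhood of a vertex in $\cO_t$ converges in total variation to a Galton--Watson hypertree that carries stars and outputs of $\omega_\eps$.

For each $i\le j$, one can simulate $\nu_i$ at the root from the data up to depth $i$. This follows by induction. The children in a true hyperedge supply $\nu_{i-1}$ by the induction hypothesis. The vertices of a star supply it because $\nu_{i-1}\preceq\nu$. In each layer, the rates of hyperedges and stars add up to the full degree.

Let $\nu'\preceq\nu$ have finite support inside $\{\eta>-1\}$. Such channels approximate $\nu$ weakly: quantize the output, and resample it independently with small probability. Since $\Xi$ is uniformly continuous, it suffices to prove the inequality with $\nu'$ in place of $\nu$ on the right side.

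Run the local simulation of $\nu'$ at every vertex $v$, and call its output $W_v$. We include the independent randomness that this uses in $\cO_t$. Two neighborhoods are asymptotically independent, so in probability
\begin{equation}\label{eq:lln}
\tfrac1n\#\{v:\sigma_v=i,\ W_v=w\}\to\nu'(w)(1+w_i)/r .
\end{equation}
Let $Y_0=\psi[W_{v_1},\dots,W_{v_q}]$, and let $Y_u$ be the same expression with $W_{v_u}$ replaced by $\bar\eta^{v_u}$. These variables are bounded above and away from zero. Set $f=Y_0^{1-q}\prod_{u=1}^qY_u$. By convexity,
\[
\varphi(Z)\ge Z\log f+Z-f,
\]
and $\E Z\to1$.

We have $\E[Z\log Y_u]=\E[\psi(\sigma_{v_1},\dots,\sigma_{v_q})\log Y_u]$. Average over the vertices other than $v_u$ using \eqref{eq:lln}, and then condition on $\cO_t$. This gives $\Xi(\mu_t,\nu')+o(1)$. In the same way, $\E[Z\log Y_0]\to\Xi(\nu',\nu')$.

It remains to show that $\E f\to1$. The average of $\bar\eta^v$ over the class $\{v:W_v=w\}$ is the conditional expectation of the average of $\be^{\sigma_v}$ over that class. By \eqref{eq:lln} it tends to $w$. Given $\cO_t$ and the classes of $v_1,\dots,v_q$, the variables $Y_1,\dots,Y_q$ are independent, and $Y_u$ is affine in $\bar\eta^{v_u}$. Each of them therefore has conditional mean $Y_0+o(1)$. Hence $\E f=\E Y_0+o(1)\to1$.
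\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Let $\cI(\mu)=\bE\av{\varphi(1+\eta)}=J(\id,\mu)$ be the mutual information of a channel $\mu$. At a hyperedge node with normalization $Z$ and output $\xi$, we have $\psi_k[\eta^1,\dots,\eta^{q_k}]=Z(1+\av{\eta^1\xi})$. It follows that
\[
\Xi_k(\mu,\nu)=\Xi_k(\delta_0,\nu)+J(\mu,\sH_k\nu).
\]
Insert Lemma~\ref{lem:convex} into \eqref{eq:deriv}. The terms with $\mu_t$ cancel, and the last identity gives
\[
F'(t)\le\iota-\sum_k\frac{d_k}{q_k}\Xi_k(\nu,\nu)+\sum_kd_k\big(J(\nu,\sH_k\nu)-\cI(\sH_k\nu)\big)+o(1).
\]
At $t=0$ the vertices are independent, so
\[
F(0)=\cI(\BP_\eps\nu)=\cI(\omega_\eps)+\sum_kd_k\cI(\sH_k\nu)-\bE\varphi(Z_\eps).
\]
The derivative $F'$ is bounded uniformly in $n$, so we may integrate over $t$. The bound $\cI(\omega_\eps)\le(r-1)\eps$ finishes the proof.
\end{proof}

\section{Belief propagation near the trivial fixed point}\label{sec:expand}

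For a symmetric channel, define $x,y,w$ by
\[
\bE\av{\eta f}\av{\eta g}=x\av{fg},\qquad
\bE\av{\eta f}\av{\eta g}\av{\eta h}=y\av{fgh},\qquad w=\bE|\eta|^4,
\]
for centered $f,g,h$. Thus $\bE|\eta|^2=(r-1)x$.

Consider a node with inputs $\xi^1,\dots,\xi^m$. By \eqref{eq:marg},
\begin{align}
\zeta:=Z-1&=\theta\sum_{i<j}\av{\xi^i\xi^j}+\kappa\sum_{i<j<l}\av{\xi^i\xi^j\xi^l}+\cdots,\label{eq:zeta}\\
A:=N-Z&=\theta\sum_i\xi^i+\kappa\sum_{i<j}\big(\xi^i\xi^j-\av{\xi^i\xi^j}\big)+\cdots.\notag
\end{align}
The omitted terms are multilinear of higher degree. At a hyperedge node $(\theta,\kappa)=(\theta_k,\kappa_k)$, and at a vertex node $\theta=\kappa=1$. Put $\gamma=(r-2)\kappa^2-2\theta^3$, which equals $r-4$ at a vertex node.

\begin{lemma}\label{lem:node}
Suppose that the inputs are symmetric, with $x_i\le x\le1$ and $|y_i|,w_i\le Dx^2$. The parameters $x',y',w'$ of the output satisfy
\begin{align*}
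x'&=\theta^2\sum_ix_i+\gamma\sum_{i<j}x_ix_j+O_D(x^{5/2}),\\
y'&=\theta^3\sum_iy_i+O(\max_iw_i),\\
w'&=\theta^4\sum_iw_i+O(x^2)+O_D(x^{5/2}).
\end{align*}
Moreover,
\begin{equation}\label{eq:phi}
\frac{\bE\varphi(Z)}{r-1}=\frac{\theta^2}2\sum_{i<j}x_ix_j+\frac\gamma2\sum_{i<j<l}x_ix_jx_l+O_D(x^{7/2}).
\end{equation}
Formula \eqref{eq:phi} also holds for $Z=\psi_k[\xi^1,\dots,\xi^{q_k}]$. All implied constants grow at most exponentially in $m$.
\end{lemma}

\begin{proof}
We use two facts. A product of multilinear terms in which some input occurs exactly once has mean zero. If all $n_i\le4$, then $\bE\prod_i|\xi^i|^{n_i}=O_D(x^{\sum n_i/2})$. For distinct indices, direct computation gives
\begin{gather*}
\bE\av{\xi^i\xi^j}^2=(r-1)x_ix_j,\qquad
\bE\big|\xi^i\xi^j-\av{\xi^i\xi^j}\big|^2=(r-1)(r-2)x_ix_j,\\
\bE\av{\xi^i\xi^j\xi^l}^2=(r-1)(r-2)x_ix_jx_l,\qquad
\bE\av{\xi^i\xi^j}\av{\xi^j\xi^l}\av{\xi^l\xi^i}=(r-1)x_ix_jx_l,
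\end{gather*}
and $\bE\av{\xi^i\xi^j}^3=(r-1)(r-2)y_iy_j$.

The output is $A/Z$, which is bounded by $r$; we set it to zero when $Z=0$. We have
\[
(r-1)x'=\bE\frac{|A|^2}Z=\bE|A|^2-\bE|A|^2\zeta+\bE\frac{\zeta^2|A|^2}Z .
\]
The last term is at most $r\,\bE\zeta^2|A|=O_D(x^{5/2})$. The first two terms are evaluated by the formulas above, and this gives $x'$.

Let $T=\sum_i|\xi^i|$ and $T_2=\sum_{i<j}|\xi^i||\xi^j|$. The identity $A/Z=A-\zeta A/Z$ shows that $A/Z=\theta\sum_i\xi^i+O(T_2)$, and also $Z=1+O(T_2)$. Thus
\[
Z\,(A/Z)^{\otimes3}=\theta^3\Big(\sum_i\xi^i\Big)^{\otimes3}+O(T^4),\qquad
Z\,|A/Z|^4=\theta^4\Big|\sum_i\xi^i\Big|^4+O(T^3T_2).
\]
Taking expectations gives $y'$ and $w'$.

Finally, $\varphi(1+\zeta)=\zeta+\zeta^2/2-\zeta^3/6+O(\zeta^4)$ for all $\zeta\ge-1$, and $\bE\zeta^4=O_D(x^4)$. In $\bE\zeta^3$, the terms of degree six are the triangles, each counted six times, and the terms $y_iy_j=O_D(x^4)$. This gives \eqref{eq:phi}. The computation uses only \eqref{eq:zeta}, which also holds for $\psi_k[\xi^1,\dots,\xi^{q_k}]$.
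\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Now let $x_j,y_j,w_j$ be the parameters of $\nu_j$. Since $\nu_1=\omega_\eps$, we have $x_1=\eps$, $y_1=0$ and $w_1=(r-1)^2\eps^2$. The sequence $x_j$ is nondecreasing because $\nu_j\preceq\nu_{j+1}$.

Suppose that $j\ge1$ and
\begin{equation}\label{eq:ind}
w_j\le D_1x_j^2,\qquad|y_j|\le D_2x_j^2.
\end{equation}
Apply Lemma~\ref{lem:node} at the hyperedge nodes. Since $\lambda=1$,
\[
X:=\sum_kd_k\,x(\sH_k\nu_j)=x_j+\tfrac12(\Gamma-r+4)x_j^2+O_D(x_j^{5/2}).
\]
Apply it again at the vertex node, and average over the Poisson numbers of inputs. With $\rho=\max_k|\theta_k|<1$, we obtain
\begin{align*}
x_{j+1}&=x_j+\eps+\tfrac12\Gamma x_j^2+O_D(\eps x_j+x_j^{5/2}),\\
w_{j+1}&\le\rho w_j+Cx_j^2+O_D(x_j^{5/2}),\\
|y_{j+1}|&\le\rho|y_j|+C(w_j+x_j^2)+O_D(x_j^{5/2}).
\end{align*}
Here $C$ does not depend on $D=(D_1,D_2)$.

Choose $D_1$ large, then $D_2$ large, and then $x_*$ small, all independently of $\eps$. As long as $x_j\le x_*$, the bounds \eqref{eq:ind} pass from $j$ to $j+1$. Because $\Gamma>0$, we also have $x_j+\eps/2\le x_{j+1}\le3x_j$. So for every $\eps\le x_*$ there is an index $j$ with $x_j\in[x_*/3,x_*]$ at which \eqref{eq:ind} holds.

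At this index, apply \eqref{eq:phi} to the three terms of \eqref{eq:Bethe}:
\begin{align*}
\frac{\cB_\eps(\nu_j)}{r-1}
&=\Big(\frac{X^2}4+\frac{r-4}{12}X^3\Big)+\Big(\frac{x_j^2}4+\frac{\Gamma-r+4}{12}x_j^3\Big)-\frac{x_jX}2+O_D(\eps+x_j^{7/2})\\
&=\frac{\Gamma}{12}x_j^3+O_D(\eps+x_j^{7/2}).
\end{align*}
If $x_*$ was chosen small enough, the right side is bounded below by a positive constant for all small $\eps$.
\end{proof}

\section{Random-third layers on Galton--Watson hypertrees}\label{sec:third}

We keep the notation of Section~\ref{sec:prooftight} and take $r$ large. The expansion of Section~\ref{sec:expand} does not apply here, because its constants depend on $r$.

A hyperedge node of size $q$ corresponds to the following experiment, whose expectation we denote by $\E$. Draw $S$ uniformly. Given $S$, draw $\eta^1,\dots,\eta^{q-1}$ independently with density $1+\av{z\eta}\in[0,4]$ relative to $\nu$. The posterior of $S$ is
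\[
\mu(S)\propto L(S)=\prod_u\big(1+\av{z\eta^u}\big),
\]
and the output of the node is $\hat z=\mu[z]\in[-1,3]^r$. We write $\chi_i=\1\{i\in S\}$ and $\hat p_i=\mu[\chi_i]$, so that $\hat z_i=\hat p_i/p-1$.

\begin{lemma}\label{lem:exch}
Let $\xi$ be an exchangeable centered random vector, $f\in\R^r$ and $m\ge2$. Then
\[
\|\av{f\xi}\|_{L^m}\le C_m\,r^{-1/2}\,|f|\,\|\xi_1\|_{L^m}.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:vertex}}

Let $d=\sum_kd_k\le1$. The vertex node has a Poisson$(d)$ number $n_0$ of independent inputs with law $\sum_k(d_k/d)\sH_k\nu$. Each coordinate of an input has second moment $b_0=b/d\le3$. With $\zeta=Z-1$,
\[
1+a=\bE\frac{\av{N^2}}Z=\bE\av{N^2}-\bE\av{N^2}\zeta+\bE\frac{\zeta^2\av{N^2}}Z .
\]
The first term equals $e^b$.

For the second, let $u_j=\bE(1+\xi_1)^2(1+\xi_j)\ge0$ for an input $\xi$. The average of the $u_j$ is $1+b_0$. Given $n_0$, Jensen's inequality gives
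\[
\bE\av{N^2}Z=\frac1r\sum_ju_j^{n_0}\ge(1+b_0)^{n_0}=\bE\av{N^2}.
\]
Hence $\bE\av{N^2}\zeta\ge0$.

For the third, $\av{N^2}/Z\le\max_iN_i\le4^{n_0}$. Given $n_0$,
\[
\bE\zeta^2=\sum_{j\ge2}\binom{n_0}jb_0^j\Big(\frac1r+\frac{r-1}r\Big(\frac{-1}{r-1}\Big)^j\Big)\le\frac2r\sum_{j\ge2}\binom{n_0}jb_0^j .
\]
Averaging over $n_0$ bounds the third term by $Cb^2/r$. Finally, $b\le3$ gives $a\le C$.\qed

\subsection{Moment bounds at the fixed point}

Fix $i\ne j$. Let $S'$ and $z'$ be the images of $S$ and $z$ under the transposition $(ij)$, and put
\[
Y_u=\av{z\eta^u},\qquad Y'_u=\av{z'\eta^u},\qquad\Lambda=\log\frac{L(S')}{L(S)}.
\]
Then $|Y'_u-Y_u|\le|\eta_i^u-\eta^u_j|/\ell$. For fixed $S$, the pair $(Y_u,Y_u')$ is exchangeable under $\nu$. So for any continuous $\Phi$,
\begin{equation}\label{eq:swap}
\E\big[\Phi(Y_u')-\Phi(Y_u)\mid S\big]=-\tfrac12\,\bE\big[(Y_u'-Y_u)(\Phi(Y_u')-\Phi(Y_u))\big].
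\end{equation}
Let $\mathcal E$ be the event that all $|Y_u|$ and $|Y_u'|$ are at most $1/2$. By Lemma~\ref{lem:exch}, a union bound and $q\le r^2/\alpha$,
\begin{equation}\label{eq:bad}
\mathbb P(\mathcal E^c)\le Cr^{2-m}\,\bE|\eta_1|^{2m}\qquad\text{for every }m\ge1.
\end{equation}

\begin{lemma}\label{lem:moments}
For each $m\ge3$ and all large $r$, $\ \bE|\eta_1|^m\le Ca^{m/2}$.
\end{lemma}

\begin{proof}
Let $M_m$ be the largest value of $\E|\hat z_1|^m$ over the layers. Since $\hat z$ is bounded, $M_{2m}\le CM_m$.

\textbf{The vertex node.} We claim that
\begin{equation}\label{eq:vm}
\bE|\eta_1|^m\le CM_m .
\end{equation}
The left side equals $\bE\,Z|N_1/Z-1|^m$. The event $Z\ge1/2$ contributes at most $C\,\bE|N_1-1|^m$. This is at most $CM_m$, because $|N_1-1|\le4^{n_0}\sum_l|\xi_1^l|$.

The event $Z<1/2$ contributes at most $r^m4^m\bE\zeta^{2m}$. Write $\zeta=\sum_l\av{\xi^l\prod_{l'<l}(1+\xi^{l'})}$, and apply Lemma~\ref{lem:exch} to each term conditionally on the earlier inputs. This gives $\bE\zeta^{2m}\le Cr^{-m}M_{2m}$, and \eqref{eq:vm} follows.

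\textbf{The hyperedge node.} Pairing each set $S$ with $S'$ shows that $|\hat p_i-\hat p_j|\le\mu[1\wedge|\Lambda|]$. Since $\hat p_i-p$ is the average over $j$ of $\hat p_i-\hat p_j$, we get
\[
\E|\hat z_1|^m\le C\,\E(1\wedge|\Lambda|)^m .
\]
Let $\Phi$ be a Lipschitz function equal to $\log(1+y)$ on $[-1/2,1/2]$. On $\mathcal E$ we have $\Lambda=\sum_u(\Phi(Y'_u)-\Phi(Y_u))$. Given $S$, the summands are independent. Their means are $O(a/r^2)$ by \eqref{eq:swap}, their variances are $O(a/r^2)$, and their $m$-th absolute moments are $O(r^{-m}M_m)$ by \eqref{eq:vm}. Rosenthal's inequality, \eqref{eq:bad} and \eqref{eq:vm} now give
\[
M_m\le Ca^{m/2}+Cr^{2-m}M_m .
\]
For large $r$ the last term is absorbed into the left side, and \eqref{eq:vm} concludes the proof.
\end{proof}

\subsection{Approximate detailed balance}

To prove Proposition~\ref{prop:edge}, it suffices to consider a sequence of models and layers with $r\to\infty$ and $a>0$, along which $s=s_k$ converges. Note that $s$ is bounded and has the same order as $a$. From now on, $O(\cdot)$ and $o(\cdot)$ applied to random variables refer to every fixed $L^m$ norm. By symmetry, the estimates are uniform over coordinates, so they survive averaging over coordinates.

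Define
\[
h_i=\frac1\ell\sum_u\eta_i^u,\qquad g_i=e^{h_i}-1,\qquad c=\ell\theta=\frac{(1-p)r}{r-1}\to\frac23 .
\]
Then $\sum_ih_i=0$. From $\E[\eta_i^u\mid S]=az_i/(r-1)$ and $\E(\eta_i^u)^2=a$, we get the exact formulas
\begin{equation}\label{eq:exact}
\E[ch_i\mid S]=sz_i,\qquad\E(ch_i)^2=vs+\frac{q-2}{q-1}\,vs^2 .
\end{equation}
By Lemmas~\ref{lem:exch} and~\ref{lem:moments}, $\Cov(\eta^u_i,\eta^u_j\mid S)=a\1\{i=j\}+o(a)$. Lyapunov's central limit theorem then shows that, given $S$ and for $i\ne j$,
\begin{equation}\label{eq:clt}
s^{-1/2}\big(h_i-\tfrac32sz_i,\ h_j-\tfrac32sz_j\big)\Longrightarrow\mathcal N\big(0,\tfrac92I_2\big).
\end{equation}
Rosenthal's inequality gives $h_i=O(\sqrt s)$. The summands of $h_i$ are bounded by $4$, so by Bennett's inequality every exponential moment of $h_i$ is bounded. Hence $g_i=h_i+h_i^2/2+O(s^{3/2})$.

The next lemma says that exchanging $i$ and $j$ changes $\mu$ almost as it changes a measure with weights $\prod_{l\in S}e^{h_l}$. Put
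\[
T_{ij}=\chi_i(1-\chi_j)e^{h_j}-\chi_j(1-\chi_i)e^{h_i}.
\]

\begin{lemma}\label{lem:balance}
Let $f$ be a function of $S$ and the $\eta^u$, with $|f|\le1$ and $f(S')=f(S)$. Then $\mu[fT_{ij}]=o(s)$.
\end{lemma}

\begin{proof}
Let $\delta=\Lambda-\sum_u(Y_u'-Y_u)$, which changes sign when $S$ and $S'$ are exchanged. If $j\in S$ and $i\notin S$, then $\sum_u(Y'_u-Y_u)=h_i-h_j$. The ratio of $\mu(S')e^{h_j}$ to $\mu(S)e^{h_i}$ is then $e^\delta$. Pairing $S$ with $S'$ gives
\[
|\mu[fT_{ij}]|\le(e^{h_i}+e^{h_j})\,\mu[1\wedge|\delta|].
\]
It suffices to show that $1\wedge|\delta|=o(s)$.

By \eqref{eq:bad} and Lemma~\ref{lem:moments}, $\1_{\mathcal E^c}=o(s)$. Choose $\Phi$ equal to $\log(1+y)-y$ on $[-1/2,1/2]$, with $|\Phi'(y)|\le2|y|$ everywhere. On $\mathcal E$ we have $\delta=\sum_u(\Phi(Y_u')-\Phi(Y_u))$. Moreover,
\[
Y_u'-Y_u=O(\sqrt s/r),\qquad Y_u,Y_u'=O(\sqrt{s/r}).
\]
Each summand is therefore $O(sr^{-3/2})$, and by \eqref{eq:swap} its conditional mean is $O(s^{3/2}r^{-5/2})$. There are $O(r^2)$ summands, independent given $S$. So their sum is $O(s/\sqrt r)$.
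\end{proof}

\subsection{Proof of Proposition~\ref{prop:edge}}

Let $W=\frac1r\sum_j(1-\chi_j)g_j$. Averaging $T_{ij}$ over all $j\in[r]$ gives
\[
T_i:=\chi_i(1-p+W)-p(1-\chi_i)e^{h_i}=\chi_i-p+\chi_iW-p(1-\chi_i)g_i .
\]
Since $T_{ii}=0$, Lemma~\ref{lem:balance} implies
\begin{equation}\label{eq:bal}
\mu[T_i]=o(s).
\end{equation}

\textbf{Case 1: $s\to s_\infty>0$.} By \eqref{eq:clt} and a second moment computation, $1-p+W=\frac23e^{3s/4}+o(1)$. Then \eqref{eq:bal} gives
\[
\hat p_i=\frac{e^{h_i-3s/4}}{2+e^{h_i-3s/4}}+o(1).
\]
The fraction is the posterior probability of $\chi_i=1$ in the limiting Gaussian experiment of \eqref{eq:clt}. Hence $b_k\to2m(s_\infty)$, with $m$ as in the following lemma, which settles this case.

\begin{lemma}\label{lem:scalar}
Let $z$ equal $2$ with probability $1/3$ and $-1$ otherwise. Given $z$, let $h\sim\mathcal N(\frac32sz,\frac92s)$. Then for all $s>0$,
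\[
m(s):=\tfrac12\E\big[\E[z\mid h]^2\big]\le\tfrac23\log\big(1+\tfrac32s\big).
\]
\end{lemma}

\textbf{Case 2: $s\to0$.} Here $s$ may tend to zero at any speed, so the first-order term must be kept exactly. By \eqref{eq:clt}, $W=o(\sqrt s)$ in $L^2$. Since $W=O(\sqrt s)$, the same holds in every $L^m$. Equation \eqref{eq:bal} then gives the first estimate below, and the second follows from it and $\sum_jh_j=0$:
\begin{equation}\label{eq:first}
\hat p_i=p+p(1-p)h_i+o(\sqrt s),\qquad\mu[W]=O(s).
\end{equation}

Next we estimate $C_{il}=\Cov_\mu(\chi_i,\chi_l)$. We have $C_{ll}=p(1-p)+O(\sqrt s)$. For $l\ne i$, take $f=\chi_l-\hat p_l$. Lemma~\ref{lem:balance} applies to $T_{ij}$ for every $j\ne i,l$, and $T_{il}=\chi_i-\chi_l+O(\sqrt s)$. Computing $\mu[fT_i]$ in two ways gives
\[
(1+pg_i)C_{il}=\frac1r(C_{il}-C_{ll})+o(\sqrt s).
\]
This shows first that $C_{il}=o(1)$, and then that $C_{il}=-p(1-p)/(r-1)+o(\sqrt s)$. Consequently
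\[
\Cov_\mu(\chi_i,W)=-\frac1r\sum_lC_{il}g_l=-\frac{p(1-p)}{r-1}h_i+o(s).
\]
Substitute this and \eqref{eq:first} into \eqref{eq:bal}, and divide by $p$:
\[
\hat z_i=ch_i+(1-p)\big(\tfrac12-p\big)h_i^2-\mu[W]+o(s).
\]
Both $\hat z$ and $h$ are centered, so subtracting the average over $i$ gives
\[
\hat z_i-ch_i=\tfrac19\big(h_i^2-\av{h^2}\big)+o(s).
\]
By exchangeability and \eqref{eq:clt},
\[
\E(\hat z_1-ch_1)^2\le\tfrac1{81}\Var(h_1^2)+o(s^2)=\tfrac12s^2+o(s^2).
\]
Finally, $\E[\hat z_1h_1]=\E[z_1h_1]$. With \eqref{eq:exact} and $v\to2$, we conclude that
\[
b_k=2\E[z_1ch_1]-\E(ch_1)^2+\E(\hat z_1-ch_1)^2\le v\big(s-\tfrac34s^2\big)+o(s^2).
\]
The right side is $\frac23v\log(1+\frac32s)+o(s^2)$, as required.\qed

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:tensor}}

We may assume $q\ge3$. Put $t=(r-1)\theta$ and $u=(r-2)\kappa/\theta$. The left side of the inequality is at most
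\[
\frac{q-2}{r-1}\,(2t-u^2).
\]
This proves the claim when $t\le1$, so suppose that $t>1$. Taking $f=g=h=\be^1$ in \eqref{eq:marg} gives
\[
r^2\,\mathbb P_\psi(\tau_1=\tau_2=1)=1+t,\qquad r^3\,\mathbb P_\psi(\tau_1=\tau_2=\tau_3=1)=1+3t+tu .
\]
Condition on $\tau_1=1$, and let $R$ count the other labels equal to $1$. The inequality $\E R(R-1)\ge(\E R)^2-\E R$ reads
\[
(q-2)(1+3t+tu)\ge(q-1)(1+t)^2-r(1+t).
\]
Rearranging,
\[
t\le u+1+\frac{(1+t)(r-1-t)}{t(q-2)}\le u+1+\frac{2(r-1)}{q-2}.
\]
Hence $2t-u^2\le3-(u-1)^2+4(r-1)/(q-2)$, which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:exch}}

For $i<r$, let $\bar f_i$ be the average of $f_{i+1},\dots,f_r$. Since $\xi$ is exchangeable and sums to zero,
\[
\E\Big[\sum_jf_j\xi_j\ \Big|\ \xi_1,\dots,\xi_i\Big]=\sum_{j\le i}(f_j-\bar f_i)\xi_j .
\]
This martingale starts at $0$ and equals $r\av{f\xi}$ at $i=r-1$. Its increments are $(f_i-\bar f_i)(\xi_i-\E[\xi_i\mid\xi_1,\dots,\xi_{i-1}])$. The inequalities of Burkholder and Minkowski give
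\[
r\|\av{f\xi}\|_{L^m}\le C_m\Big(\sum_{i<r}(f_i-\bar f_i)^2\Big)^{1/2}\|\xi_1\|_{L^m}.
\]
By Hardy's inequality, $\sum_i\bar f_i^2\le4\sum_if_i^2=4r|f|^2$, and the claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

Let $u=1-m$ be the normalized mean square error. The best linear estimator gives $u\le1/(1+s)$.

\textbf{A differential equation.} Let $X\sim\mathcal N(\frac12\log2,\frac98s)$ and $I_j=\E\sech^jX$. If $f_1,f_0$ are the densities of $h$ given $z=2$ and $z=-1$, then
\[
u=\frac92\int\frac{(f_1/3)(2f_0/3)}{f_1/3+2f_0/3}=\frac3{2\sqrt2}\,e^{-9s/16}I_1 .
\]
The heat equation gives $I_j'=\frac9{16}\big(j^2I_j-j(j+1)I_{j+2}\big)$. Let $\E_*$ and $\Var_*$ refer to the law of $X$ reweighted by $\sech X$. Then $\varrho:=-u'/u$ equals $\frac98\E_*\sech^2X$, and
\begin{equation}\label{eq:ode}
\varrho(0)=1,\qquad\varrho'=\tfrac92\varrho-5\varrho^2-V,\qquad V=\tfrac{243}{32}\Var_*(\sech^2X).
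\end{equation}
In particular $\varrho\le1$.

\textbf{The comparison function.} Let $\bar u=1-\frac23\log(1+\frac32s)$ and $P=(1+\frac32s)\bar u$. We only need to consider the interval where $\bar u>0$. There $\bar\varrho:=-\bar u'/\bar u=1/P$ satisfies \eqref{eq:ode} with $V$ replaced by
\[
\bar V=P^{-2}\Big(\tfrac{27}4s-\big(4+\tfrac92s\big)\log\big(1+\tfrac32s\big)\Big).
\]
If $V\ge\bar V$, then $\varrho\le\bar\varrho$ by comparison, and so $u\ge\bar u$, which is the claim.

Put $A=1+\frac92s$. From $\log(1+x)\ge2x/(2+x)$ we get
\[
P^2\bar V\le\frac{9s(3-A)}{4(A+5)} .
\]
Thus $\bar V\le0$ when $A\ge3$, and we may assume $s\le4/9$. On this interval $P\ge1$, because $P$ is concave, $P(0)=1$ and $P(4/9)>1$.

\textbf{A lower bound on the variance.} For a density proportional to $e^{-U}$, integration by parts and the Cauchy--Schwarz inequality give $\Var(f)\ge(\E f')^2/\E U''$. Here $U''=\frac8{9s}+\sech^2$, so
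\[
\Var_*(\sech^2X)\ge\frac{9s}8\cdot\frac{4\,(\E[\sinh X\sech^4X])^2}{I_1^2\,(1+s\varrho)} .
\]
The last denominator is at most $\frac89e^{9s/8}/(1+s)\le\frac8{13}\sqrt e<1.02$.

For $x\ge0$ we have $\sinh x\sech^4x\ge xe^{-2x^2}$. Both functions are odd, and the density of $X$ at $x\ge0$ is at least its density at $-x$. With $c=(\log2)^2=0.4804\ldots$, this gives
\[
4\,(\E[\sinh X\sech^4X])^2\ge4\,(\E[Xe^{-2X^2}])^2=cA^{-3}e^{-c/A}.
\]
Since $\frac{243}{32}\cdot\frac98\cdot\frac c{1.02}>4$, we obtain $V\ge4sA^{-3}e^{-c/A}$. It remains to check that
\[
A^3(3-A)\,e^{c/A}\le\tfrac{16}9(A+5)\qquad\text{for }1\le A\le3 .
\]
The polynomial $A^3(3-A)$ increases up to $A=9/4$ and then decreases. For $A\le1.6$, the left side is at most $5.74\cdot1.62<9.3$, and the right side exceeds $10.6$. For $A\ge1.6$, the left side is at most $8.55\cdot1.351<11.6$, and the right side exceeds $11.7$. Hence $V\ge\bar V$.\qed

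\end{document}
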